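\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[numbers,compress]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lsb}{lsb}
\DeclareMathOperator{\ord}{ord}

\title{Exact Circular Convolution from a Nearly Constant Number\\ of Hadamard Transforms}
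\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Replacing the discrete Fourier transform (DFT) by the Hadamard transform turns circular convolution into dyadic convolution, and for typical filters the two outputs are nearly uncorrelated. We show that this error can be removed completely by using the Hadamard transform a nearly constant number of times. First, for every $N=2^m$, the DFT matrix is exactly a product of $2^{O(\log^* N)}$ Hadamard transforms of order $N$ and diagonal unitary matrices, with no padding and no reordering. Second, every real circular convolution is exactly a composition of $2^{O(\log^* N)}$ real dyadic convolutions and real pointwise gates. Third, if the fixed diagonal factors are restricted to sign flips, then $2^{O(\log^* N)}\log^{O(1)}(1/\eps)$ transforms achieve relative error $\eps$ for every filter. In contrast, an exact factorization of the DFT with roots of unity on the diagonals needs more than $\frac12\sqrt{\log_2 N}$ transforms.
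\end{abstract}

\section{Introduction}
\label{sec:intro}

The Hadamard transform needs only additions and subtractions, which makes it an attractive replacement for the DFT in convolution layers \cite{pan}. Fauber and Moradzadeh \cite{fauber} analyzed the direct substitution and found that it fails badly. For generic filters the error operator has almost full rank, and permuting the output does not repair it. For random filters and signals of length $N=2^m$, the expected error energy is $2(1-(3/4)^{m-1})$ times the expected energy of the correct output.

This leaves open the question behind the substitution: can the Hadamard transform do the work of the DFT if it is used more than once? We allow pointwise multiplication between transforms and nothing else, and ask how many transforms are needed. Simulating the fast Fourier transform (FFT) stage by stage takes $O(\log N)$ of them. The difficulty in doing better is that the Hadamard transform treats all $m$ index bits independently, whereas the twiddle factors of the FFT force the bits to be processed in order.

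We prove that $2^{O(\log^* N)}$ transforms suffice. Here $\log^* N$ is the number of times $\log_2$ must be applied to $N$ to reach a value at most $1$, so the bound grows more slowly than every fixed iterate of the logarithm. There are three results. First (\emph{exact factorization}): the DFT equals $D_k\cH_m D_{k-1}\cdots\cH_m D_0$, where $\cH_m$ is the Hadamard transform, the $D_j$ are diagonal and unitary, and $k=2^{O(\log^*N)}$ (Theorem~\ref{thm:main}). Second (\emph{real arithmetic}): a real circular convolution equals a stack of $2^{O(\log^*N)}$ gated dyadic convolutions with real coefficients, and only boundedly many of the factors depend on the filter (Theorem~\ref{thm:real}). Third (\emph{sign flips and roots of unity}): Hadamard transforms, sign flips and $4N$ real multiplications make the error energy ratio arbitrarily small (Theorem~\ref{thm:signs}), but an exact DFT built from roots of unity needs $\Omega(\sqrt{\log N})$ transforms (Theorem~\ref{thm:lower}). We do not determine whether $k$ can be bounded independently of $N$.

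\section{Related Work}

\paragraph{Hadamard layers and gated convolutions.}
Products of Hadamard and diagonal matrices are a standard substitute for dense random matrices \cite{fastfood}. Long-convolution sequence models alternate convolutions with pointwise gates \cite{hyena}. The analysis in \cite{fauber} concerns a single dyadic convolution that keeps the original filter and has no gates.

\paragraph{Computing one transform from the other.}
Classical algorithms obtain the DFT from one Hadamard transform followed by a conversion matrix with large dense blocks \cite{tadokoro}. In the other direction, the Hadamard matrix without its first row and column can be reordered into a circulant \cite{cohnlempel}. The closest earlier work we know is that of OpenAI \cite{openai1,openai2}, which transfers savings for Kronecker powers of a fixed matrix to the DFT, allowing permutations and unbounded coefficients. In that setting, one round of the prime-factor algorithm \cite{good} reduces the DFT to parallel transforms of length $(\log N)^{O(1)}$, and running an FFT on those costs a number of stages polynomial in $\log\log N$. Both transforms are now known to have circuits of size $O(N\sqrt{\log N})$, by work of Alman that Ye \cite{ye} describes and extends. Those results count scalar operations with unrestricted coefficients. We count whole transforms, and every factor in our factorization of the DFT is unitary.

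\paragraph{Quantum Fourier transforms.}
Shi \cite{shi} proposed counting layers of Hadamard gates in quantum circuits. Shallow approximate Fourier transforms were constructed in \cite{clevewatrous,hoyerspalek} using many qubits initialized to zero. In our setting each such qubit doubles the signal length. Kahanamoku-Meyer et al.\ \cite{optimistic} avoid these qubits by using a few rounds of small block transforms, with a result that is approximately correct on most inputs. Theorem~\ref{thm:main} gives an exact transform without additional qubits, but its diagonal gates are arbitrary, so it is not a bound on the number of two-qubit gates.

\paragraph{Sources of the tools.}
We use the splitting of Cooley and Tukey \cite{cooleytukey}, the coprime lengths of Good \cite{good}, and the chirp identity of Bluestein \cite{bluestein}. Yang and Zhu \cite{yangzhu} use the last two for in-place transforms over finite fields. Recursions that lose a constant factor at each of $\log^*N$ levels are familiar from integer multiplication \cite{furer,hhl}. Lemma~\ref{lem:amplify} is the oblivious amplitude amplification of Berry et al.\ \cite{berry}, and Mosca and Zalka \cite{moscazalka} used amplification earlier to make Fourier transforms exact. Workspace in an unknown state appears in \cite{barenco} and is used for addition in \cite{haner,gidney}. The main new step is Lemma~\ref{lem:cycles}, which obtains the DFT from the eigenbasis of any permutation with long cycles.

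\section{Preliminaries}

Throughout, $N=2^m$, and all implied constants are absolute. An index in $\{0,\ldots,2^r-1\}$ is identified with its $r$ bits, and a \emph{register} is a group of bit positions. We write $\bb_j$ for a standard basis vector and identify a permutation $\sigma$ with the matrix $\bb_j\mapsto\bb_{\sigma(j)}$. For $j\neq0$, $\lsb(j)$ is the position of the lowest nonzero bit of $j$.

\subsection{Transforms and Convolutions}

Both transforms are normalized to be unitary:
\[
(\cF_n)_{y,x}=n^{-1/2}e^{-2\pi\ii xy/n},\qquad
\cH_1=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\cH_m=\cH_1^{\otimes m}.
\]
As in \cite{fauber}, the circular and dyadic convolution matrices of a filter $u$ are $(\bC^u)_{y,x}=u[(y-x)\bmod N]$ and $(\bH^u)_{y,x}=u[y\oplus x]$, where $\oplus$ between indices is XOR. The two convolution theorems read
\begin{equation}
\label{eq:conv}
\bC^u=\cF_N^{-1}\diag\bigl(\sqrt N\,\cF_Nu\bigr)\cF_N,\qquad
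\bH^u=\cH_m\diag\bigl(\sqrt N\,\cH_mu\bigr)\cH_m .
\end{equation}

\subsection{Chains and Depth}

A \emph{chain of length $k$} is a product $D_k\cH_mD_{k-1}\cdots D_1\cH_mD_0$ with diagonal factors $D_j$. A \emph{phase matrix} is a diagonal unitary matrix. In constructions it is convenient to transform only some of the bits. For a set $S$ of bit positions, the \emph{layer} $\cH_S$ applies $\cH_1$ to the bits in $S$ and the identity to the others. The set $S$ may be empty.

\begin{definition}[Depth]
The depth $\dep(U)$ of a unitary matrix $U$ of order $2^m$ is the least $k$ such that $U=D_k\cH_{S_k}D_{k-1}\cdots\cH_{S_1}D_0$ with phase matrices $D_j$. We say that $U$ has depth at most $k$ \emph{with $r$ borrowed bits} if $\dep(U\otimes I_{2^r})\le k$.
\end{definition}

Borrowed bits may hold any value and are returned unchanged. They will eventually be supplied by other bits of the signal index, so they require no padding.

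\begin{lemma}[Rules for depth]\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(a)] $\dep(UV)\le\dep(U)+\dep(V)$, $\dep(U^{-1})=\dep(U)$, and $\dep(U\otimes V)\le\max\{\dep(U),\dep(V)\}$.
\item[(b)] If $\dep(U)\le k$, then $U$ is a chain of length exactly $3k$ whose diagonal factors are phase matrices.
\item[(c)] The matrix that applies $U_c$ to one register when a second register has value $c$ has depth at most $3\max_c\dep(U_c)$.
\item[(d)] For any function $g$, the \emph{XOR update} $(x,y)\mapsto(x,y\oplus g(x))$ has depth at most $2$. A permutation of bit positions has depth at most $12$.
\item[(e)] If $m=m_1+\cdots+m_t$, then $\dep(\cF_{2^m})\le12+\sum_i\dep\bigl(\cF_{2^{m_i}}\otimes I_{2^{m-m_i}}\bigr)$. In particular, $\dep(\cF_{2^m})\le m+12$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} (a) The first two claims are immediate. For the third, pad the shorter factorization with empty layers and take Kronecker products factor by factor.

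(b) Let $P=\diag(1,\ii)$. Then $(P\cH_1)^3=e^{\ii\pi/4}I$, while $\cH_1^3=\cH_1$. If $D$ applies $P$ to every bit outside $S$, then $(D\cH_m)^3$ equals $\cH_S$ up to a scalar of modulus one.

(c) By (b), write all the $U_c$ as chains of a common length. Only the diagonal factors depend on $c$, and they combine into phase matrices on the two registers.

(d) Conjugate the phase matrix with entries $(-1)^{y\cdot g(x)}$ by the layer on the register $y$. Three XOR updates exchange any number of disjoint pairs of bits, and every permutation is a product of two involutions.

(e) The Cooley--Tukey factorization \cite{cooleytukey} applies $\cF_{2^{m_i}}$ to the $i$-th group of bits, for each $i$ in turn, with phase matrices in between and a final permutation of bit positions. For the last claim take every $m_i=1$. $\square$

\section{Results}
\label{sec:results}

\subsection{Exact Factorization}

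The first result removes the substitution error entirely.

\begin{theorem}[The DFT as a short chain]\label{thm:main}
For every $N=2^m$ there are $k=2^{O(\log^*N)}$ and diagonal unitary matrices $D_0,\ldots,D_k$ of order $N$ such that
\begin{equation}
\cF_N\;=\;D_k\,\cH_m\,D_{k-1}\,\cH_m\cdots D_1\,\cH_m\,D_0 .
\end{equation}
\end{theorem}

The proof occupies Sections~\ref{sec:windows}--\ref{sec:recursion}. We show that the DFT is, up to a constant factor, no harder than diagonalizing a permutation whose cycles all have length at least $2N$. Such a permutation can be assembled from independent cycles of distinct prime lengths, each stored in $O(\log m)$ bits. These small cycles can all be diagonalized at the same time, which reduces the problem from $m$ bits to $O(\log m)$ bits.

\begin{corollary}[Circular convolution]\label{cor:conv}
Every $\bC^u$ of order $N=2^m$ is a chain of length $2^{O(\log^*N)}$. One diagonal factor depends linearly on $u$, and the others are fixed phase matrices. The same holds for convolution over $\Z_{N_1}\times\cdots\times\Z_{N_t}$, where the $N_i$ are powers of two, with length $2^{O(\log^*\max_iN_i)}$ independently of $t$.
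\end{corollary}

\noindent\textit{Proof.} Insert Theorem~\ref{thm:main} into equation~\eqref{eq:conv}. In $t$ dimensions the convolution is diagonalized by $\cF_{N_1}\otimes\cdots\otimes\cF_{N_t}$, to which Lemma~\ref{lem:rules}(a,b) applies. $\square$

\subsection{Changing the Transform Length}
\label{sec:windows}

We need to pass between transforms of different lengths without losing exactness or unitarity. The following known lemma extracts a unitary matrix from a scaled corner of a larger one.

\begin{lemma}[Exact amplification \cite{berry}]\label{lem:amplify}
Let $W$ be unitary, let $\Pi$ be the projection onto a set of coordinates, and let $\theta=\pi/(4\ell+2)$ for an integer $\ell\ge1$. Suppose that $\Pi W\Pi$ acts on the range of $\Pi$ as $(\sin\theta)\,U$, where $U$ is unitary. Then there is a unitary $V$ that agrees with $U$ on this range and has $\dep(V)\le(2\ell+1)\dep(W)$.
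\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:amplify}. $\square$

\medskip
A unitary $\Phi$ \emph{diagonalizes} a permutation $\sigma$ if $\Phi\sigma\Phi^{-1}$ is diagonal. A \emph{window} of length $n$ is a list $(z,\sigma z,\ldots,\sigma^{n-1}z)$ of distinct indices. For a family $\cW$ of pairwise disjoint windows of length $n$, let $\cF_{\cW}$ act as $\cF_n$ on each window and as the identity on all other coordinates.

\begin{lemma}[Transforms on windows]\label{lem:windows}
Let $\sigma$ be a permutation of $\{0,1\}^r$ whose cycles all have length at least $2n$, and let $\Phi$ diagonalize $\sigma$. For every family $\cW$ of pairwise disjoint windows of length $n$, the matrix $\cF_{\cW}$ has depth $O(\dep(\Phi)+1)$ with one borrowed bit.
\end{lemma}

\noindent\textit{Proof.}

\smallskip
\noindent\textit{(i) Separating the windows.} Color the windows with three colors so that distinct windows that are consecutive on a cycle have different colors. The matrix $\cF_{\cW}$ is the product of the matrices of the three color classes, so it suffices to treat one class. We may therefore assume that the $n$ indices before each window, and the $n$ indices after it, lie in no window. When a cycle carries only one window, this follows from the bound on its length.

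\smallskip
\noindent\textit{(ii) The chirp.} The function $\kappa(s)=\exp(\pi\ii s(s+n)/n)$ on the integers has period $n$ and satisfies $\kappa(y-x)=\kappa(y)\kappa(x)e^{-2\pi\ii xy/n}$. Let $T_{y,x}=n^{-1/2}\kappa(y-x)$ for $0\le x,y<n$, and let $K=\diag(\kappa(0),\ldots,\kappa(n-1))$. Then $T=K\cF_nK$ is a unitary circulant. Hence, for some phase matrix $\Lambda$,
\begin{equation}
\label{eq:chirp}
T\;=\;K\cF_nK\;=\;\cF_n^{-1}\Lambda\cF_n .
\end{equation}
Define the Laurent polynomial $p(\zeta)=n^{-1/2}\sum_{|s|<n}\kappa(s)\zeta^s$. If $z$ has position $x$ in a window and $|s|<n$, then by (i) the index $\sigma^sz$ lies in a window only when $0\le x+s<n$. The submatrix of $p(\sigma)$ on the union of the windows is therefore block diagonal, with one copy of $T$ per window.

Van der Corput's second derivative test \cite[Theorem 2.2]{grahamkolesnik} states that if $\phi$ is real and $\phi''=\lambda>0$ on an interval of length $L$, then the sum of $e^{2\pi\ii\phi(s)}$ over the integers in that interval is $O(L\lambda^{1/2}+\lambda^{-1/2})$. Taking $\lambda=1/n$ and $L\le 2n$ shows that $|p(\zeta)|\le C_0$ on the unit circle, for an absolute constant $C_0$.

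\smallskip
\noindent\textit{(iii) A unitary extension.} Fix an absolute constant $\ell\ge1$ such that $\theta=\pi/(4\ell+2)$ satisfies $C_0\sin\theta\le1$. Every point of the unit disk is the midpoint of two points of the unit circle. Thus $(\sin\theta)\,p=(g_0+g_1)/2$ for functions $g_0,g_1$ of modulus one on the circle.

Let $c$ be the borrowed bit. Applying $g_c(\sigma)$ to the other bits amounts to applying $\Phi$, one phase matrix, and $\Phi^{-1}$. Let $W$ be this operation conjugated by $\cH_1$ on the bit $c$. Then $\dep(W)\le2\dep(\Phi)+2$, and the block of $W$ from $c=0$ to $c=0$ is $(\sin\theta)\,p(\sigma)$.

Let $\Pi$ project onto the coordinates that have $c=0$ and lie in a window. By (ii), Lemma~\ref{lem:amplify} applies with $U$ equal to a direct sum of copies of $T$. After multiplying on both sides by phase matrices that cancel $K$, we obtain a unitary $V$ of depth $O(\dep(\Phi)+1)$ that acts as $\cF_n$ on every window with $c=0$.

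\smallskip
\noindent\textit{(iv) The remaining coordinates.} Since $V$ is unitary and preserves the range of $\Pi$, it also preserves the kernel of $\Pi$. Let $\widetilde K$ and $\widetilde\Lambda$ equal $K$ and $\Lambda$ on each window with $c=0$, and the identity elsewhere. The matrix
\[
\widetilde K^{-1}\,V^{-1}\,\widetilde\Lambda\,V\,\widetilde K^{-1}
\]
is the identity on the kernel of $\Pi$. By equation~\eqref{eq:chirp}, it acts as $K^{-1}TK^{-1}=\cF_n$ on each window with $c=0$. Its product with its conjugate under the flip of $c$ is $\cF_{\cW}\otimes I_2$. $\square$

\subsection{The DFT from Long Cycles}
\label{sec:cycles}

To move a signal onto a window we need ordinary addition. Its carries turn out to cost only bounded depth.

\begin{lemma}[Addition]\label{lem:add}
For all $m$ and $a$, the permutation $x\mapsto(x+a)\bmod2^m$ has depth $O(1)$ with $m$ borrowed bits.
\end{lemma}

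\noindent\textit{Proof.} See Appendix~\ref{app:add}. $\square$

\begin{lemma}[Long cycles suffice]\label{lem:cycles}
Let $\tau$ be a permutation of $\{0,1\}^r$ whose cycles all have length at least $2N$, and let $\Phi$ diagonalize $\tau$. Then $\cF_N$ has depth $O(\dep(\Phi)+1)$ with $r+m+1$ borrowed bits.
\end{lemma}

\noindent\textit{Proof.} Let $x$ be the $m$-bit register to be transformed. We borrow an $r$-bit register $y$, an $m$-bit register $z$ for Lemma~\ref{lem:add}, and one bit for Lemma~\ref{lem:windows}.

Cut each cycle of $\tau$, of length $L$ say, into two arcs of lengths $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$. Let $Y$ be a union of arcs, one from each cycle. It suffices to apply $\cF_N$ to $x$ when $y\in Y$ and to do nothing otherwise, because we can then repeat with the other arcs.

For every $y$, let $j(y)\in\{0,\ldots,L-1\}$ be its position on its cycle, counted from the start of the chosen arc. Since $N\le\lfloor L/2\rfloor$,
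\begin{equation}
\label{eq:position}
j(\tau^xy)=j(y)+x\qquad\text{for } y\in Y \text{ and } 0\le x<N .
\end{equation}
Consider the permutations
\[
G_1(x,y,z)=(x,\,\tau^xy,\,z),\qquad G_2(x,y,z)=\bigl((x-j(y))\bmod N,\,y,\,z\bigr).
\]
Conjugation by $\Phi$ on the register $y$ turns $G_1$ into a phase matrix, so $\dep(G_1)\le2\dep(\Phi)$. Lemmas~\ref{lem:add} and~\ref{lem:rules}(c) give $\dep(G_2)=O(1)$. By equation~\eqref{eq:position}, the product $G=G_2G_1$ satisfies
\[
G(x,y,z)=\bigl((-j(y))\bmod N,\;\tau^xy,\;z\bigr)\qquad\text{for } y\in Y .
\]
The first component no longer depends on $x$. So for each $y\in Y$ and each $z$, the map $G$ carries the list $(0,y,z),\ldots,(N-1,y,z)$, in order, onto a window of $\sigma=I\otimes\tau\otimes I$. These windows form a pairwise disjoint family $\cW$, because $G$ is a bijection. The required operation is $G^{-1}\cF_{\cW}G$. Since $I\otimes\Phi\otimes I$ diagonalizes $\sigma$, Lemma~\ref{lem:windows} bounds its depth. $\square$

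\subsection{The Recursion}
\label{sec:recursion}

\noindent\textit{Proof of Theorem~\ref{thm:main}.} Let $f(m)=\max_{1\le j\le m}\dep(\cF_{2^j})$, so that $1\le f(m)\le m+12$. By Lemma~\ref{lem:rules}(b), it suffices to prove $f(m)=2^{O(\log^*m)}$ as $m\to\infty$.

\smallskip
\noindent\textit{(i) A permutation with long cycles.} Let $m$ be large, and put
\[
b=b(m)=\lceil4\log_2m\rceil,\qquad t=\left\lceil\frac{m+1}{\log_2m}\right\rceil .
\]
Chebyshev's estimate gives $\Omega(m^2/\log m)$ primes in $(m,m^2]$. Choose $2t$ distinct ones, $p_1,q_1,\ldots,p_t,q_t$. Since $2^b\ge p_iq_i$, the number $2^b$ is a nonnegative integer combination of $p_i$ and $q_i$. We can therefore partition $\{0,\ldots,2^b-1\}$ into intervals of lengths $p_i$ and $q_i$. Let $\tau_i$ shift each interval cyclically by one step, and let $\Phi_i$ apply to each interval the DFT of its length. Then $\Phi_i$ diagonalizes $\tau_i$.

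The intervals are windows of the permutation $x\mapsto(x+1)\bmod2^b$. This permutation has a single cycle of length $2^b\ge2m^2$ and is diagonalized by $\cF_{2^b}$. Applying Lemma~\ref{lem:windows} once for each of the two lengths gives $\dep(\Phi_i\otimes I_2)=O(f(b))$. Now set
\[
\tau=\bigotimes_{i=1}^t(\tau_i\otimes I_2),\qquad\Phi=\bigotimes_{i=1}^t(\Phi_i\otimes I_2).
\]
These act on $t(b+1)=(4+o(1))m\le5m$ bits, and $\Phi$ diagonalizes $\tau$. By Lemma~\ref{lem:rules}(a), $\dep(\Phi)=O(f(b))$. Every cycle length of $\tau$ is a product of $t$ distinct primes greater than $m$, so it exceeds $m^t\ge2^{m+1}$. Lemma~\ref{lem:cycles} now shows that $\cF_{2^m}$ has depth $O(f(b(m)))$ with $7m$ borrowed bits.

\smallskip
\noindent\textit{(ii) Removing the borrowed bits.} Split the $m$ bits into nine groups whose sizes $m_i$ differ by at most one. For large $m$ we have $m-m_i\ge7m_i$, so each group can borrow the bits that (i) requires from the other eight. Lemma~\ref{lem:rules}(e) gives $\dep(\cF_{2^m})=O(f(b(m)))$. As $f$ and $b$ are nondecreasing, there are constants $C$ and $m_0$ such that
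\begin{equation}
\label{eq:recursion}
f(m)\;\le\;C\,f\bigl(\lceil4\log_2m\rceil\bigr)\qquad\text{for all } m\ge m_0 .
\end{equation}

\smallskip
\noindent\textit{(iii) Iteration.} Enlarge $m_0$ so that $b(b(m))\le\log_2m$ for $m\ge m_0$. Starting from $m$, the iterates of $b$ fall below $m_0$ within $2\log^*m$ steps. Hence $f(m)\le(m_0+12)\,C^{2\log^*m}$. $\square$

\subsection{Real Arithmetic}
\label{sec:real}

The second result eliminates complex numbers, still at the original signal length.

\begin{theorem}[Gated dyadic convolutions]\label{thm:real}
For every $N=2^m$ with $m\ge2$ there is $\ell=2^{O(\log^*N)}$ such that every $u\in\R^N$ admits a factorization
\begin{equation}
\bC^u\;=\;D_\ell\,\bH^{w_\ell}\,D_{\ell-1}\cdots D_1\,\bH^{w_1}\,D_0
\end{equation}
with real diagonal matrices $D_j$ and filters $w_j\in\R^N$. All but $O(1)$ of the factors are independent of $u$.
\end{theorem}

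A \emph{controlled rotation} applies a plane rotation to one bit, with an angle that may depend on all the other bits. The next lemma combines Theorem~\ref{thm:main} with the usual packing of a real signal into a complex signal of half the length \cite{cooleylewiswelch}.

\begin{lemma}[Real block diagonalization]\label{lem:blocks}
For $m\ge2$ there is an orthogonal matrix $R$ of order $N$ with the following properties.
\begin{enumerate}
\item[(a)] $R$ is a product of $2^{O(\log^*N)}$ factors, each of which is $\cH_{m-1}\otimes I_2$ or a controlled rotation of the lowest bit.
\item[(b)] For every $u\in\R^N$, the matrix $B^u=R\,\bC^uR^\top$ applies to the highest and lowest bits a real $4\times4$ matrix that depends on the other bits.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Let $n=N/2$, and identify $v\in\R^N$ with the vector $z\in\mathbb{C}^n$ given by $z[j]=v[2j]+\ii\,v[2j+1]$. Unitary matrices then become orthogonal matrices. In particular $\cH_{m-1}$ becomes $\cH_{m-1}\otimes I_2$, and phase matrices become controlled rotations of the lowest bit.

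The map $\bC^u$ is real-linear, so it has a unique expression $z\mapsto A_0z+A_1\bar z$. It commutes with the cyclic shift of $z$, so $A_0$ and $A_1$ are circulant. On $\hat z=\cF_nz$ it therefore has the form $\hat z[\xi]\mapsto\alpha_\xi\hat z[\xi]+\beta_\xi\overline{\hat z[-\xi]}$, which couples only the frequencies $\xi$ and $-\xi$.

Let $\nu$ be the permutation that negates the lower $m-2$ bits of $\xi$ modulo $n/2$ when the highest bit is $1$. For $0<\xi<n/2$ it maps $\{\xi,n-\xi\}$ to $\{\xi,\xi+n/2\}$, and it fixes $0$ and $n/2$. Thus the real form $R$ of $\nu\cF_n$ satisfies (b). Negation modulo $n/2$ is the matrix $\cF_{n/2}^2$, so Theorem~\ref{thm:main} and Lemma~\ref{lem:rules}(a--c) give (a). $\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:real}.} Define \emph{real depth} in the same way as depth, with arbitrary real diagonal matrices in place of phase matrices.

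\smallskip
\noindent\textit{(i) Layers.} Let $a<0$ be a root of $a^2+(1+\sqrt5)a+1=0$, and let $M=\diag(1,a)\cH_1$. Then $\det M=-a$ and $(\operatorname{tr}M)^2/\det M=(3+\sqrt5)/2=4\cos^2(\pi/5)$. The eigenvalues of $M$ are $\sqrt{-a}\,e^{\pm\ii\pi/5}$, so $M^5$ is a nonzero real multiple of $I$. Since $\cH_1^5=\cH_1$, the proofs of Lemma~\ref{lem:rules}(b,c) apply to real depth and real chains, with $5$ in place of $3$.

\smallskip
\noindent\textit{(ii) Rotations.} Direct multiplication gives
\[
\cH_1\diag(1,2)\,\cH_1\diag(3,1)\,\cH_1=\frac1{\sqrt2}\begin{pmatrix}4&5\\0&-3\end{pmatrix}.
\]
By scaling rows and columns and by transposing, every $2\times2$ triangular matrix with unit diagonal has real depth at most $3$. Up to sign, a plane rotation is a product of three such matrices. By (i), controlled rotations have real depth $O(1)$.

\smallskip
\noindent\textit{(iii) Blocks.} A real $4\times4$ matrix is a diagonal matrix between two orthogonal ones. Givens elimination writes each orthogonal factor as a product of a sign matrix and six rotations of coordinates that are adjacent in the order $00,01,11,10$. These are controlled rotations. Hence every block of $B^u$ has real depth $O(1)$, and by (i) so does $B^u$.

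\smallskip
Now expand $\bC^u=R^\top B^uR$ into a real chain, using a fixed bounded length for $B^u$. Adding an empty layer if necessary makes the total length even. By equation~\eqref{eq:conv}, each successive pair of transforms, together with the diagonal factor between them, is a real dyadic convolution. $\square$

\subsection{Sign Flips and Roots of Unity}
\label{sec:signs}

The third result restricts the diagonal factors. A \emph{sign chain} is a chain whose diagonal factors have entries $\pm1$. Apart from normalization, it uses only additions, subtractions and sign changes.

\begin{theorem}[Expected error of sign chains]\label{thm:signs}
Let $m\ge3$ and $0<\eps\le1/2$. There is a sign chain $S$ of length $2^{O(\log^*N)}\log^{O(1)}(1/\eps)$ such that, for every $u\in\R^N$,
\begin{equation}
\label{eq:frob}
\bigl\|\bC^u-S^\top B^uS\bigr\|_F\;\le\;\eps\,\|\bC^u\|_F .
\end{equation}
Here $B^u$ is the matrix of Lemma~\ref{lem:blocks}, which has at most $4N$ nonzero entries. In particular, if $v$ has i.i.d.\ entries of mean zero and finite variance, then the error $\mathbf{e}=\bC^uv-S^\top B^uSv$ satisfies
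\begin{equation}
\label{eq:energy}
\mathbb{E}\bigl[\|\mathbf{e}\|_2^2\bigr]\;\le\;\eps^2\,\mathbb{E}\bigl[\|\bC^uv\|_2^2\bigr].
\end{equation}
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:signs}. $\square$

\medskip
The twiddle factors of the FFT are roots of unity, while the phases $g_0,g_1$ in Lemma~\ref{lem:windows} need not be. This difference is necessary for an exact chain as short as that of Theorem~\ref{thm:main}. The proof is a $2$-adic analogue of Morgenstern's determinant argument \cite{morgenstern}.

\begin{theorem}[Lower bound for roots of unity]\label{thm:lower}
Let $m\ge1$, and suppose that $\cF_N=M_k\cH_mM_{k-1}\cdots\cH_mM_0$, where all entries of the matrices $M_j$ are algebraic integers. Then
\begin{equation}
k\;\ge\;\frac{m+1}{2\sqrt m}\;>\;\tfrac12\sqrt{\log_2N}.
\end{equation}
This applies in particular to chains with roots of unity on the diagonals, even if arbitrary permutations are inserted.
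\end{theorem}

\noindent\textit{Proof.} Extend the $2$-adic valuation to a valuation $\ord$ on the algebraic numbers, with $\ord(2)=1$. Put $h=N/2$, and let $\mu(A)$ be the least valuation of an $h\times h$ minor of $A$. The Cauchy--Binet formula gives $\mu(AB)\ge\mu(A)+\mu(B)$, and $\mu(A)\ge0$ when $A$ has algebraic integer entries. Hence $\mu(\cF_N)\ge k\,\mu(\cH_m)$.

With $Z=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ we have $\sqrt2\,\cH_1=Z\diag(1,-2)Z^\top$. Thus $\cH_m$ is a diagonal matrix between two integer matrices, with diagonal entries $\pm2^{|x|-m/2}$, where $|x|$ counts the nonzero bits of $x$. For uniform $x$, the quantity $|x|-m/2$ is symmetric and has variance $m/4$. Therefore
\[
\mu(\cH_m)\;\ge\;-\sum_x\max\{m/2-|x|,\,0\}\;\ge\;-\frac{N\sqrt m}{4}.
\]

Let $\omega=e^{-2\pi\ii/N}$. The leading $h\times h$ minor of $\cF_N$ is $N^{-h/2}\prod_{0\le x<y<h}(\omega^y-\omega^x)$. A primitive $2^j$-th root of unity $\zeta$, with $j\ge1$, has $\ord(1-\zeta)=2^{1-j}$. Hence $\ord(1-\omega^s)=2^{\lsb(s)}/h$ for $0<s<h$. Pairing $s$ with $h-s$, which has the same lowest nonzero bit, shows that the Vandermonde product has valuation
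\[
\sum_{s=1}^{h-1}(h-s)\,\frac{2^{\lsb(s)}}{h}\;=\;\frac12\sum_{s=1}^{h-1}2^{\lsb(s)}\;=\;\frac{(m-1)h}{4}.
\]
Consequently $\mu(\cF_N)\le(m-1)h/4-mh/2=-(m+1)N/8$. Combining the three bounds gives $k\sqrt m/4\ge(m+1)/8$. $\square$

\section{Discussion}

\paragraph{Interchangeability up to a small factor in depth.}
The error found in \cite{fauber} does not limit what Hadamard layers can represent in composition. By Theorem~\ref{thm:real}, any network of circular convolutions and pointwise operations can be rewritten exactly with dyadic convolutions. Its width is unchanged, and its depth grows by a factor of $2^{O(\log^*N)}$. The original pointwise operations stay in place, so they may be nonlinear or depend on the input. Causal convolutions are covered after the usual padding to length $2N$.

\paragraph{Stability and constants.}
All factors in Theorem~\ref{thm:main} are unitary. Changing each phase angle by at most $\delta$ therefore changes the product by at most $(k+1)\delta$ in operator norm. The constant $C$ in equation~\eqref{eq:recursion} is large, however, and we have not optimized it. At practical signal lengths the chain of length $O(\log N)$ from Lemma~\ref{lem:rules}(b,e) is shorter than the recursive one. Our results are asymptotic, and they do not address whether training finds such factorizations.

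\paragraph{Is a bounded number of transforms enough?}
Lemma~\ref{lem:cycles} and the splitting in Section~\ref{sec:recursion} give an equivalent form of this open question. The DFT has chains of bounded length if and only if, for every $m$, some permutation of $\{0,1\}^{O(m)}$ has only cycles of length at least $2^{m+1}$ and is diagonalized in bounded depth. Theorem~\ref{thm:lower} rules out bounded length when the phases are roots of unity. For unrestricted phases we have no lower bound that grows with $N$.

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:amplify} (Exact Amplification)}
\label{app:amplify}

\noindent\textit{Proof.} Let $E=I-2\Pi$, which is a phase matrix, and set $V=(-WEW^{-1}E)^\ell\,W$. This gives the depth bound.

Take a unit vector $\psi$ in the range of $\Pi$. By hypothesis, $W\psi=(\sin\theta)\,\alpha+(\cos\theta)\,\beta$, where $\alpha=U\psi$ and $\beta$ is a unit vector in the kernel of $\Pi$. On the plane spanned by $\alpha$ and $\beta$, the matrix $E$ is the reflection in the line through $\beta$.

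The projection $W\Pi W^{-1}$ fixes $W\psi$. Since $\Pi W^{-1}\Pi=(\Pi W\Pi)^*$ acts as $(\sin\theta)\,U^{-1}$, this projection sends $\alpha$ to $(\sin\theta)\,W\psi$. On the same plane it is therefore the orthogonal projection onto $W\psi$, and $-WEW^{-1}=2W\Pi W^{-1}-I$ is the reflection in the line through $W\psi$.

The product of the two reflections rotates the plane by $2\theta$ from $\beta$ towards $\alpha$. The vector $W\psi$ is at angle $\theta$ from $\beta$, so $V\psi$ is at angle $(2\ell+1)\theta=\pi/2$. Thus $V\psi=\alpha=U\psi$. $\square$

\section{Proof of Lemma~\ref{lem:add} (Addition)}
\label{app:add}

\noindent\textit{Proof.} Write $x_0,\ldots,x_{m-1}$ for the bits of $x$, starting with the lowest, and let $z$ be the borrowed register.

\medskip
\noindent\textit{Step 1: Flipping one bit.} Let $\eta$ be the permutation that flips bit $\lsb(x)+1$ of $x$, and that does nothing if $x=0$ or $\lsb(x)=m-1$. For $c\in\{0,1\}$, let $A_c$ be the XOR update
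\[
x_{j+1}\;\leftarrow\;x_{j+1}\oplus z_jx_j\qquad\text{for all } j\le m-2 \text{ with } j\equiv c\pmod2 .
\]
It changes only bits above the lowest nonzero bit of $x$, so it preserves $\lsb(x)$ and fixes $x=0$. Let $B$ be the XOR update that flips $z_{\lsb(x)}$ when $x\ne0$.

In $BA_cBA_c$, the register $z$ is restored. The two uses of $A_c$ cancel except at $j=\lsb(x)$, where $x_j=1$. Thus $BA_cBA_c$ applies $\eta$ when $\lsb(x)\equiv c\pmod2$ and does nothing otherwise. Using both values of $c$ shows that $\eta\otimes I$ has depth $O(1)$.

\medskip
\noindent\textit{Step 2: Negation and increment.} Define the invertible $\mathbb{F}_2$-linear map $\Gamma$ by $(\Gamma x)_j=x_j\oplus x_{j-1}$, with $x_{-1}=0$. It preserves $\lsb$. Negation modulo $2^m$ flips exactly the bits above $\lsb(x)$, so $\Gamma(-x)=\eta(\Gamma x)$. The three XOR updates
\[
z\leftarrow z\oplus\Gamma x,\qquad x\leftarrow x\oplus\Gamma^{-1}z,\qquad z\leftarrow z\oplus\Gamma x,
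\]
followed by an exchange of the registers, give $(x,z)\mapsto(\Gamma x,\Gamma^{-1}z)$. Applying this map, then $\eta\otimes I$, then the inverse map, negates $x$ and leaves $z$ unchanged.

Complementing all bits is the XOR update $x\mapsto-1-x$. Following it by negation gives $x\mapsto x+1$. Hence increments and decrements of any width have depth $O(1)$, with as many borrowed bits as their width.

\medskip
\noindent\textit{Step 3: An arbitrary constant.} Let $x'=(x+a)\bmod2^m$. The carries satisfy $c_0=0$ and $c_{j+1}=\mathrm{maj}(x_j,a_j,c_j)$, and $x'_j=x_j\oplus a_j\oplus c_j$. Let $J_0$ and $J_1$ be the sets of positions where $a_j=0$ and $a_j=1$, respectively. We update these two sets in separate rounds.

In the first round we replace $x_j$ by $x'_j$ for $j\in J_0$, holding the bits in $J_1$ fixed. At a position $j\in J_1$, we have $c_{j+1}=1$ if $x_j=1$, and $c_{j+1}=c_j$ if $x_j=0$. The positions $j\in J_1$ with $x_j=1$ therefore cut $J_0$ into independent segments. The segment below all cuts has incoming carry $0$ and is unchanged. Every other segment has incoming carry $1$. Read as a binary number, it is incremented with the overflow discarded.

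In the second round we replace $x_j$ by $x'_j$ for $j\in J_1$, holding the new bits in $J_0$ fixed. At a position $j\in J_0$, we have $c_{j+1}=x_jc_j=(1-x'_j)c_j$. Thus $c_{j+1}=0$ if $x'_j=1$, and $c_{j+1}=c_j$ if $x'_j=0$. The positions $j\in J_0$ with $x'_j=1$ cut $J_1$ into independent segments. Each has incoming carry $0$ and has $11\cdots1$ added to it, so it is decremented.

For every value of the bits held fixed, each round is thus a Kronecker product of increments, decrements and identities on disjoint sets of bits. Each segment borrows the bits of $z$ in its own positions. By Step~2 and Lemma~\ref{lem:rules}(a), this product has depth $O(1)$. By Lemma~\ref{lem:rules}(c), so does the whole round. $\square$

\section{Proof of Theorem~\ref{thm:signs} (Expected Error of Sign Chains)}
\label{app:signs}

\noindent\textit{Proof.} We use the Solovay--Kitaev theorem in the following form \cite{kuperberg}. Suppose that a finite set closed under inversion generates a dense subgroup of a compact connected semisimple Lie group. Then, for $0<\delta\le1/2$, every element of the group is within $\delta$ of a word of length $O(\log^\gamma(1/\delta))$, where the constants depend only on the group and the set. Distances in Steps 1 and 2 are in operator norm.

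\medskip
\noindent\textit{Step 1: Operations on three bits.} Let $\mathcal{G}$ be the group generated by the $8\times8$ diagonal sign matrices $E$ and their conjugates $\cH_3E\cH_3$. Each generator, acting on the three lowest bits, is a sign chain of length at most $2$ on all $m$ bits.

The group $\mathcal{G}$ contains the reflections with normal vectors $\bb_j$ and $\mathbf{h}=\cH_3\bb_0$. Their product rotates the plane of $\bb_j$ and $\mathbf{h}$ by an angle $\varphi$ with $2\cos\varphi=-3/2$. This is not an algebraic integer, so the rotation has infinite order. The Lie algebra of the closure of $\mathcal{G}$ therefore contains every $\bb_j\wedge\mathbf{h}$, and hence $\mathbf{a}\wedge\mathbf{h}$ for every $\mathbf{a}\in\R^8$. Brackets give $\mathbf{a}\wedge\mathbf{a}'$ for all $\mathbf{a},\mathbf{a}'$ orthogonal to $\mathbf{h}$, so the Lie algebra is $\mathfrak{so}(8)$.

The subgroup $\mathcal{G}\cap\mathrm{SO}(8)$ is thus dense in $\mathrm{SO}(8)$. It has index two in $\mathcal{G}$, so it is finitely generated. Applying the Solovay--Kitaev theorem, with one extra reflection if needed, we can approximate any fixed orthogonal operation on the lowest bit within $\delta$ by a sign chain of length $O(\log^\gamma(1/\delta))$.

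\medskip
\noindent\textit{Step 2: The factors of $R$.} Let $k=2^{O(\log^*N)}$ be the number of factors in Lemma~\ref{lem:blocks}(a). Fix an integer $L\ge1$ and put $\delta=2^{-L}$. The factor $\cH_{m-1}\otimes I_2=\cH_m(I\otimes\cH_1)$ is approximated within $\delta$ by Step~1.

For controlled rotations we use a signed expansion of the angle, as in CORDIC \cite{volder}. Every angle in $[-\pi,\pi]$ is within $\pi2^{-L}$ of a sum $\sum_{l=1}^Ls_l\pi2^{-l}$ with signs $s_l=\pm1$. Conjugating a plane rotation by $\diag(1,s_l)$ multiplies its angle by $s_l$. A controlled rotation is therefore within $\pi2^{-L}$ of a product of $L$ fixed rotations, each conjugated by a diagonal sign matrix. By Step~1, it is within $(\pi+L)2^{-L}$ of a sign chain of length $O(L^{\gamma+1})$.

All factors are orthogonal, so the errors at most add. We obtain a sign chain $S$ of length $O(kL^{\gamma+1})$ with $\|R-S\|\le k(\pi+L)2^{-L}$. A suitable $L=O(\log(k/\eps))$ makes this at most $\eps/2$ and gives the stated length.

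\medskip
\noindent\textit{Step 3: The error.} Since $\bC^u=R^\top B^uR$,
\[
\bC^u-S^\top B^uS=(R-S)^\top B^uR+S^\top B^u(R-S).
\]
Each term has Frobenius norm at most $(\eps/2)\|B^u\|_F=(\eps/2)\|\bC^u\|_F$, which proves inequality~\eqref{eq:frob}. If the entries of $v$ have variance $\sigma_v^2$, then $\mathbb{E}[\|Av\|_2^2]=\sigma_v^2\|A\|_F^2$ for every matrix $A$, and inequality~\eqref{eq:energy} follows. $\square$

\end{document}
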